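# The Price of Truthfulness in Submodular Reassignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the submodular reassignment problem, $n$ workers are split between two tasks, and the optimal splits in each of $k$ scenarios are the minimizers of a submodular function. The aim is an initial split that minimizes the total number of workers who must move to reach an optimal split in each scenario. We ask how well this can be done without payments when each function is known only to a manager, who wants few moves in her own scenario and may lie.

With two scenarios, a truthful mechanism finds an optimum. With $k\ge3$ scenarios, every randomized mechanism that is truthful in expectation has approximation ratio $\Omega(n)$. This is tight for each fixed $k\ge 3$, and for all $k\ge3$ under the min-max objective. For $k\geq 3$, we also prove through a dictatorship theorem that the best deterministic ratio is $\Theta(kn)$. In contrast, random serial dictatorship has ratio $O(n^{3/2})$ for every $k$. When the optimal splits are described by fixed workers and inseparable teams, its ratio is $O(n\min\{k,\log n\})$, which is optimal up to a constant factor among universally truthful mechanisms for $k\ge3$.

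**2012 ACM Subject Classification** Theory of computation → Algorithmic mechanism design

**Keywords and phrases** Submodular function, Distributive lattice, Mechanism design without money, Random serial dictatorship

## 1 Introduction

We study a strategic version of a problem due to Kakimura, Kamiyama, Kobayashi, and Okamoto [9]. Let $U$ be a set of $n$ workers. For $X\subseteq U$ and a non-empty family $\mathcal L\subseteq 2^U$, write

$$d(X,\mathcal L):=\min\{|X\triangle Y| \mid Y\in\mathcal L\}.$$

Given submodular functions $f_1,\dots,f_k\colon 2^U\to\mathbb R$ with $\mathcal L_i:=\arg\min f_i$, the *submodular reassignment problem* is

$$\underset{X\subseteq U}{\text{minimize}}\qquad \sum_{i=1}^k d(X,\mathcal L_i). \tag{1}$$

Its *robust variant* has a maximum in place of the sum. Problem (1) is solvable in strongly polynomial time [9].

Suppose now that $\mathcal L_i$ is private information of *manager* $i$, whose cost is $d(X,\mathcal L_i)$. A *mechanism* collects the managers' reports and chooses $X$. It is *truthful* if no manager can lower her expected cost by a false report. We ask how close a truthful mechanism can come to the optimum of (1).

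### 1.1 Motivation

In the application of [9], the workers of $X$ start on the first task and the others start on the second. If scenario $i$ occurs, workers are moved until the split lies in $\mathcal L_i$. The function $f_i$ records skills and synergies in that scenario. The person who knows these best is often the one who will have to carry out the moves, so she has a stake in $X$.

An optimal solution of (1) exploits ties: a scenario with many optimal splits makes room for a scenario with few. A manager may therefore want to hide her flexibility.

For example, let $a,b,b'$ be three workers. Two managers need all workers to stay together, so their family is $\{\emptyset,U\}$. A third only needs $a\in X$, and a fourth only needs $b,b'\notin X$. The unique optimum is $\emptyset$, and the third manager pays one. If she claims that $U$ is her only optimal split, then the unique optimum becomes $U$ and she pays nothing.

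This difficulty requires both ties and synergies. If every $f_i$ has a unique minimizer, or if every $f_i$ is modular, then a separate majority vote on each worker is optimal and truthful.

### 1.2 Contributions

With two managers, truthfulness costs nothing (Lemma 4.1). For $k\ge3$ and $n\ge8$, we prove the following bounds on the best approximation ratio for (1). A *team lattice* is a family obtained by fixing some workers to tasks and grouping the others into inseparable teams. A mechanism is *universally truthful* if it is a lottery over deterministic truthful mechanisms.

| Mechanisms | Team lattices | All families $\arg\min f$ |
|---|---|---|
| Deterministic | $\Theta(kn)$ | $\Theta(kn)$ |
| Universally truthful | $\Theta(n\min\{k,\log n\})$ | $\Omega(n\min\{k,\log n\})$ and $O(n\min\{k,\sqrt n\})$ |
| Truthful in expectation | $\Omega(n)$ and $O(n\min\{k,\log n\})$ | $\Omega(n)$ and $O(n\min\{k,\sqrt n\})$ |

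In particular, the answer is $\Theta(n)$ for each fixed $k\ge3$. For the robust variant, it is $\Theta(n)$ in all six cases and for every $k\ge3$.

Our main result is the $\Omega(n)$ bound for arbitrary randomized mechanisms (Section 3). The obstacle is that such a mechanism can deter lies by occasionally choosing a very bad set. We construct profiles in which one manager already bears almost the largest cost that truthfulness permits, which leaves no room for such penalties.

All upper bounds come from serial dictatorship, which runs in strongly polynomial time (Section 4). The other lower bounds follow from a dictatorship theorem for deterministic mechanisms (Section 5).

### 1.3 Background and Literature

Kakimura and Schlotter [10] determined the parameterized complexity of the robust variant. Both [9] and [10] take the functions as given. We know of no earlier study of incentives in either problem.

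Our question belongs to approximate mechanism design without money, in the sense of Procaccia and Tennenholtz [13]. Voting on each element separately was characterized for separable preferences by Barberà, Sonnenschein, and Zhou [1]. Caragiannis, Kalaitzis, and Markakis [4] studied truthful approximation for Hamming distances when each voter has one ideal set. Our managers can have exponentially many ideal sets, and their preferences are not separable.

The closest work known to us is on strategyproof classification, by Meir, Procaccia, and Rosenschein [11]. They obtain non-constant lower bounds by restricting the outcomes to a few classifiers, to which classical impossibility theorems apply. In our problem all $2^n$ outcomes are available. Moreover, the preferences are highly restricted and have many ties, so the theorems of Gibbard [7, 8] and Satterthwaite [14] do not apply directly.

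We borrow several tools. Random serial dictatorship is a classical rule; see [3] for its use with ties. Symmetrizing a randomized mechanism is standard (see, e.g., [5]), as are the arguments by merged voters and decisive coalitions in Section 5. Lemma 4.3 combines the union bound of Occam's razor [2] with the sampling of $\sqrt n$ elements used by Fischer et al. [6] to test monotonicity on posets.

## 2 Preliminaries

### 2.1 Lattices and Teams

A *lattice* is a non-empty subfamily of $2^U$ closed under union and intersection. The lattices are exactly the families of minimizers of submodular functions; see [15]. By Birkhoff's theorem, a lattice has a compact representation as a directed graph, which can be computed from a value oracle in strongly polynomial time [9, Theorems 2.1 and 2.3]. We let managers report lattices in this form.

A *team lattice* is given by a partition of $U$ into possibly empty sets $U_0,U_\infty$ of *fixed* workers and non-empty *teams* $U_1,\dots,U_b$. Its members are the sets

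$$U_0\cup\bigcup_{j\in J}U_j\qquad (J\subseteq\{1,\dots,b\}).$$

Examples are $2^U$, a singleton $\{X\}$, and a pair $\{X,Y\}$ with $X\subsetneq Y$. A non-empty intersection of team lattices is a team lattice: merge overlapping teams, and fix those that meet a fixed worker.

Team lattices already arise from the binary synergies of [9]. Join $U_0$ to a source, join $U_\infty$ to a sink, and put a clique on each team. The cuts of capacity zero are then the members of the lattice.

### 2.2 Mechanisms

A mechanism maps each *profile* $(\mathcal L_1,\dots,\mathcal L_k)$ to a probability distribution on $2^U$. It is *truthful* (in expectation) if, for all reports of the others, a manager with lattice $\mathcal L$ minimizes $\mathbb E\,d(X,\mathcal L)$ by reporting $\mathcal L$.

The mechanism has *ratio* at most $\rho$ if $\mathbb E\sum_i d(X,\mathcal L_i)\le\rho\cdot\mathrm{OPT}$ on every profile, where $\mathrm{OPT}$ is the optimal value of (1). The *robust ratio* is defined in the same way for the objective $\max_i d(X,\mathcal L_i)$.

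We prove all lower bounds for mechanisms defined only on team lattices. They extend to all lattices by restriction. They also cover mechanisms that receive the functions $f_i$, since we may fix one function for each lattice.

A manager *names* a set $W$ if she reports $\{W\}$. A mechanism is *consensual* if its outcome lies in $\bigcap_i\mathcal L_i$ with probability one whenever this intersection is non-empty. A finite ratio, or a finite robust ratio, implies this property.

▶ **Lemma 2.1.** *In a truthful consensual mechanism, if $W\in\mathcal L_j$ for all $j\ne i$, then the expected cost of manager $i$ is at most $d(W,\mathcal L_i)$.*

**Proof.** If she names $W$, then the outcome is $W$. ◀

## 3 A Linear Lower Bound for Three Scenarios

This section proves the following theorem.

▶ **Theorem 3.1.** *Let $k\ge3$. Every randomized truthful mechanism for team lattices has ratio and robust ratio at least $(n-5)/100$.*

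We may assume $n\ge8$. Managers $4,\dots,k$ always report $2^U$, and we omit them from the notation. Fix a truthful mechanism whose ratio or robust ratio is $\rho<\infty$, and put

$$m:=\lfloor n/2\rfloor,\qquad \delta:=\frac{\rho}{m-2}.$$

We first symmetrize the mechanism: rename the workers by a uniformly random permutation, run the mechanism, and undo the renaming. This preserves truthfulness and the bound $\rho$. Call two workers *interchangeable* in a profile if swapping them maps each reported lattice to itself. After symmetrization, interchangeable workers belong to the outcome with equal probability.

Choose a set $P$ of $m$ workers, distinct $c,c',p,p'\in P$, and $a\notin P$. We use two lattices that constrain all workers,

$$\mathcal K_1:=\{\emptyset,\ P\cup\{a\}\},\qquad \mathcal K_2:=\{\emptyset,\ P\},$$

and three that constrain only a few,

$$\begin{aligned}
\mathcal S_1&:=\{X\mid X\text{ contains all or none of }p,p',a\},\\
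\mathcal S_2&:=\{X\mid a\notin X\},\\
\mathcal S_3&:=\{X\mid c,c'\in X\}.
\end{aligned}$$

All five are team lattices.

### 3.1 Small Requests

If $\delta$ is small, then the requests $\mathcal S_i$ must almost always be granted. The reason is that a manager can hide the few workers she cares about inside a much larger demand.

▶ **Lemma 3.2.** *The following bounds on expected costs hold.*

1. *Manager 3 pays at most $2\delta$ in each of the profiles $(\mathcal K_1,\mathcal K_2,\mathcal S_3)$, $(\mathcal K_1,\mathcal S_2,\mathcal S_3)$, and $(\mathcal S_1,\mathcal K_2,\mathcal S_3)$.*
2. *Manager 2 pays at most $2\delta$ in $(\mathcal K_1,\mathcal S_2,\mathcal S_3)$.*
3. *Manager 1 pays at most $6\delta$ in $(\mathcal S_1,\mathcal K_2,\mathcal S_3)$.*

**Proof.** Let $F$ be the set of workers mentioned in the definition of $\mathcal S_i$. Suppose that manager $i$ names a set $W\in\mathcal S_i$ whose total cost to the other managers is $h$. The new profile has optimal value at most $h$ under either objective. Its outcome $X$ therefore satisfies $\mathbb E|X\triangle W|\le\rho h$.

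Suppose also that each worker of $F$ lies in a class of at least $m-2$ workers that are mutually interchangeable in the new profile. Then each worker of $F$ lies in $X\triangle W$ with probability at most $h\delta$. Since $d(X,\mathcal S_i)\le|(X\triangle W)\cap F|$, this lie gives manager $i$ expected cost at most $|F|h\delta$. The truth gives her no more.

For the first statement, take $W=P$. In all three profiles $h=1$, and $F=\{c,c'\}$ lies in the class $P\setminus\{p,p'\}$.

For the second, take $W=\emptyset$. Then $h=2$, and $F=\{a\}$ lies in the class $(P\cup\{a\})\setminus\{c,c'\}$.

For the third, again take $W=\emptyset$, so that $h=2$. The workers $p,p'$ lie in the class $P\setminus\{c,c'\}$, and $a$ lies in the class $U\setminus P$. ◀

### 3.2 Large Requests

We next show that a manager with lattice $\mathcal K_i$ does well by reporting $\mathcal S_i$. This report leaves most workers unconstrained. However, Lemma 2.1, applied to the other manager with a large request, prevents the mechanism from misplacing them.

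▶ **Lemma 3.3.** *The outcome $X$ of $(\mathcal K_1,\mathcal S_2,\mathcal S_3)$ satisfies $\mathbb E\,d(X,\mathcal K_2)\le16\delta$. The outcome $X$ of $(\mathcal S_1,\mathcal K_2,\mathcal S_3)$ satisfies $\mathbb E\,d(X,\mathcal K_1)\le32\delta$.*

**Proof.** For the first and second profiles, respectively, put

$$(\mathcal K,\mathcal K',\mathcal G,W):=(\mathcal K_1,\ \mathcal K_2,\ \mathcal S_2\cap\mathcal S_3,\ P)\quad\text{and}\quad(\mathcal K_2,\ \mathcal K_1,\ \mathcal S_1\cap\mathcal S_3,\ P\cup\{a\}).$$

In both cases, $W\in\mathcal G\cap\mathcal K'$ and $d(W,\mathcal K)=1$.

Every other $X\in\mathcal G$ has $d(X,\mathcal K)\ge2$. Indeed, $|X|\ge2$ because $c,c'\in X$. In the first case, $a\notin X$, so $X$ is within distance one of $P\cup\{a\}$ only if $X=P$. In the second case, either $a\in X$ or $p,p'\notin X$, so $X$ is within distance one of $P$ only if $X=P\cup\{a\}$.

We claim that every $X\subseteq U$ satisfies

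$$d(X,\mathcal K')\le 3\bigl(d(X,\mathcal K)-1\bigr)+4\cdot\mathbf 1[X\notin\mathcal G]. \tag{2}$$

For $X=W$, both sides vanish. For every other $X$, the right-hand side is at least $d(X,\mathcal K)+1$, which is at least $d(X,\mathcal K')$.

Now let $X$ be the outcome. Lemma 2.1 gives $\mathbb E\,d(X,\mathcal K)\le d(W,\mathcal K)=1$. Hence (2) yields

$$\mathbb E\,d(X,\mathcal K')\le4\Pr[X\notin\mathcal G].$$

By Lemma 3.2, this probability is at most $4\delta$ in the first profile and at most $8\delta$ in the second. ◀

**Proof of Theorem 3.1.** Consider the profile $(\mathcal K_1,\mathcal K_2,\mathcal S_3)$. By truthfulness and Lemma 3.3, managers 1 and 2 have expected costs at most $32\delta$ and $16\delta$. By Lemma 3.2, manager 3 has expected cost at most $2\delta$.

The three lattices have no common member, so every outcome has total cost at least one. Thus $50\delta\ge1$, and $\rho\ge(m-2)/50\ge(n-5)/100$. ◀

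## 4 Random Serial Dictatorship

### 4.1 The Mechanism

*Serial dictatorship* considers the managers one at a time and maintains a family $\mathcal A$ of available sets, initially $2^U$. At the turn of manager $i$, it keeps only the members of $\mathcal A$ that minimize $d(\cdot,\mathcal L_i)$. At the end, it returns the smallest remaining set.

▶ **Lemma 4.1.** *For every fixed order, serial dictatorship is well defined and truthful, and it runs in strongly polynomial time. Its ratio is one for $k\le2$ and at most $(k-1)n$ for $k\geq 3$. Its robust ratio is at most $n$.*

**Proof.** A lattice is the family of finite-capacity $s,t$-cuts in a network with infinite-capacity arcs, obtained from its compact representation [9, Section 3.2]. Suppose that $\mathcal A$ is a lattice. Take the networks of $\mathcal A$ and $\mathcal L_i$, identify their sources and their sinks, and join the two copies of each worker by unit arcs in both directions.

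The minimum cuts correspond to the closest pairs in $\mathcal A\times\mathcal L_i$. They form a lattice whose compact representation can be read from a maximum flow [12]. Its projection to the first copy is the new family $\mathcal A$, which is thus again a lattice.

A manager cannot affect the family available at her turn, and the truth gives her a best member of it. Hence the mechanism is truthful.

If $\mathrm{OPT}=0$, every step is an intersection and all costs are zero. Otherwise both optimal values are at least one, the first manager pays nothing, and every other manager pays at most $n$. For $k=2$, the total cost is the distance between $\mathcal L_1$ and $\mathcal L_2$, which is optimal by the triangle inequality. ◀

*Random serial dictatorship* uses a uniformly random order. It is universally truthful.

### 4.2 Reduction to a Sampling Problem

Fix a profile and an optimal solution $X^*$. Call manager $i$ *good* if $X^*\in\mathcal L_i$. Let $G$ be the set of good managers and $T$ the set of the others. Then $t:=|T|\le\mathrm{OPT}$.

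We generate the order by giving each manager an independent arrival time $\theta_i$, exponentially distributed with mean one. Define

$$\mathcal V(\theta):=\bigcap_{i\in G:\ \theta_i<\theta}\mathcal L_i,\qquad
\Phi(\theta):=\max_{Y\in\mathcal V(\theta)}\sum_{i\in G}d(Y,\mathcal L_i),\qquad
\Gamma:=\sup_{\theta>0}\theta\,\Phi(\theta),$$

where an empty intersection is $2^U$. These quantities depend only on the arrival times of good managers. The family $\mathcal V(\theta)$ always contains $X^*$.

▶ **Lemma 4.2.** *The expected total cost of random serial dictatorship is at most $(n+2\,\mathbb E\,\Gamma)\cdot\mathrm{OPT}$.*

**Proof.** We may assume $t\ge1$. The managers of $T$ pay at most $nt$ in total. Let $\tau$ be the earliest arrival time of a good manager whose final cost is positive, with $\tau=\infty$ if there is none. The outcome lies in $\mathcal V(\tau)$, so the good managers pay at most $\Gamma/\tau$ in total. Condition on their arrival times. It suffices to prove

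$$\mathbb E[1/\tau]\le2\,\mathrm{OPT}. \tag{3}$$

For $j\in T$, let $v_j(\theta):=\min_{Y\in\mathcal V(\theta)}d(Y,\mathcal L_j)$. This function is non-decreasing and takes integer values between $0$ and $d(X^*,\mathcal L_j)$. Hence its set $J_j$ of jump times has size at most $d(X^*,\mathcal L_j)$. The conditioning fixes $J_j$.

Let $j$ be the first manager of $T$ to arrive, and let $\eta$ be the second arrival time in $T$, with $\eta=\infty$ if $t=1$. We claim that $\tau<\eta$ implies $\theta_j<\tau$ and $\tau\in J_j$.

Before time $\theta_j$, the set $X^*$ is available, so every arriving manager gets cost zero. Thus $\theta_j<\tau$. Each manager arriving strictly between $\theta_j$ and $\tau$ is good and gets cost zero, so her step is an intersection. Just before time $\tau$, the available family is therefore

$$\{Y\in\mathcal V(\tau)\mid d(Y,\mathcal L_j)=v_j(\theta_j)\}.$$

It is non-empty, so $v_j(\tau)=v_j(\theta_j)$. It is disjoint from the lattice arriving at time $\tau$, so $v_j$ jumps at that time. This proves the claim.

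Consequently,

$$\frac1\tau\le\frac1\eta+\sum_{j\in T}\sum_{\sigma\in J_j}\frac{\mathbf 1[\theta_j<\sigma]}{\sigma}.$$

Since $\Pr[\theta_j<\sigma]\le\sigma$, the double sum has expectation at most $\sum_j|J_j|\le\mathrm{OPT}$.

If $t\ge2$, then $\eta$ is distributed as $E_1/t+E_2/(t-1)$, where $E_1,E_2$ are independent exponential variables of mean one. Thus $\mathbb E[1/\eta]\le t\,\mathbb E[1/(E_1+E_2)]=t$. Inequality (3) follows. ◀

### 4.3 Two Estimates

▶ **Lemma 4.3.** *For arbitrary lattices, $\mathbb E\,\Gamma\le4n(1+\sqrt n\ln2)$.*

**Proof.** Given a set $X$ and a lattice $\mathcal L$, call $F\subseteq U$ a *witness* if $|F|\le2$ and no member of $\mathcal L$ agrees with $X$ on $F$. We first show that there are at least $d(X,\mathcal L)/2$ disjoint witnesses.

Let $D$ be the union of a maximal family of disjoint witnesses, so that $U\setminus D$ contains no witness. For each $u\in X\setminus D$, some member of $\mathcal L$ contains $u$. Let $Y_u$ be the smallest such member, and let $Y_0$ be the smallest member of $\mathcal L$. If $v\notin X\cup D$, then neither $\{v\}$ nor $\{u,v\}$ is a witness, so $v\notin Y_0$ and $v\notin Y_u$. Hence $Y_0\cup\bigcup_uY_u$ is a member of $\mathcal L$ that agrees with $X$ outside $D$. This gives $d(X,\mathcal L)\le|D|$, as required.

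Now let $R$ contain each worker independently with probability $1/\sqrt n$, independently of the arrival times. If there are $\nu\le n$ disjoint witnesses, then $R$ contains one of them with probability at least $1-(1-1/n)^\nu\ge\nu/(2n)$.

For $Z\subseteq R$, let $N(R,Z)$ be the set of good managers $i$ such that no $Y\in\mathcal L_i$ has $Y\cap R=Z$. For every $X$, we obtain

$$\sum_{i\in G}d(X,\mathcal L_i)\le4n\,\mathbb E_R\,|N(R,X\cap R)|. \tag{4}$$

Define

$$\xi_{R,Z}:=|N(R,Z)|\cdot\min_{i\in N(R,Z)}\theta_i,$$

with value zero if $N(R,Z)$ is empty. For fixed $R$ and $Z$, this variable is zero or exponential with mean one.

If $X\in\mathcal V(\theta)$, then no manager of $N(R,X\cap R)$ arrives before $\theta$. Hence $\theta\,|N(R,X\cap R)|\le\xi_{R,X\cap R}$, and (4) gives

$$\Gamma\le4n\,\mathbb E_R\max_{Z\subseteq R}\xi_{R,Z}.$$

For fixed $R$, the maximum exceeds $x$ with probability at most $2^{|R|}e^{-x}$. Its expectation is thus at most $1+|R|\ln2$. Finally, $\mathbb E|R|=\sqrt n$. ◀

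▶ **Lemma 4.4.** *For team lattices, $\mathbb E\,\Gamma\le n(1+\log_2n)$.*

**Proof.** Since $\Phi$ is non-increasing, $\Gamma\le\int_0^\infty\Phi(\theta)\,d\theta$. Let the good managers arrive in the order $i_1,\dots,i_g$. Let $\mathcal V_r$ be the intersection of the lattices of the first $r$ of them. Choose, by a fixed rule, a set $X_r\in\mathcal V_r$ maximizing $\sum_{i\in G}d(X_r,\mathcal L_i)$.

Given the first $r$ arrivals, the waiting time for the next one has mean $1/(g-r)$. The next manager is uniform among the remaining $g-r$, and $X_r$ costs nothing to the first $r$. Therefore,

$$\mathbb E\int_0^\infty\Phi(\theta)\,d\theta=\mathbb E\sum_{r=0}^{g-1}d(X_r,\mathcal L_{i_{r+1}}).$$

In passing from $\mathcal V_r$ to $\mathcal V_{r+1}$, some teams become fixed and others merge. Modify $X_r$ as follows. Give the newly fixed workers their required task. In each new team, give all workers the task of a largest old team inside it. The resulting set lies in $\mathcal V_{r+1}\subseteq\mathcal L_{i_{r+1}}$.

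A worker is moved in this modification only if she becomes fixed or her team at least doubles in size. This happens for at most $1+\log_2n$ values of $r$. Summing over the workers proves the lemma. ◀

Lemmas 4.2–4.4 give the following bounds, which do not depend on $k$.

▶ **Theorem 4.5.** *Random serial dictatorship has ratio at most $6n^{3/2}+9n$. On team lattices, its ratio is at most $2n\log_2n+3n$.* ◀

## 5 Deterministic and Universally Truthful Mechanisms

### 5.1 A Dictatorship Theorem

Call a team lattice *rich* if the total size of its teams is more than seven times the size of its largest team. For example, $2^U$ is rich when $n\ge8$.

Fix a rich team lattice $\mathcal V$ with largest team size $w$. A *$\mathcal V$-mechanism* is a deterministic, truthful, consensual mechanism whose outcomes lie in $\mathcal V$ and whose permitted reports are the lattices with one or two members, all taken from $\mathcal V$. In the arguments of such a mechanism, we abbreviate $\{X\}$ to $X$. Two members of $\mathcal V$ are *adjacent* if they differ in exactly one team.

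We use three elementary facts. The first two hold for every deterministic truthful mechanism.

**(F1)** If the outcome is $W$, it remains $W$ when any manager switches to naming $W$. Otherwise a manager with lattice $\{W\}$ would gain by switching back.

**(F2)** Merging several managers into one, who submits the same report for all of them, preserves truthfulness and consensuality. Indeed, change their reports from $\mathcal L$ to $\mathcal L'$ one at a time. No change decreases the distance from the outcome to $\mathcal L$.

**(F3)** If $X,Y$ are adjacent and $W\in\mathcal V$ is within distance $|X\triangle Y|$ of both, then $W\in\{X,Y\}$. Indeed, if $W$ agrees with $X$ on the team $X\triangle Y$, then $|W\triangle Y|=|X\triangle Y|+|W\triangle X|$, so $W=X$. The other case is symmetric.

▶ **Lemma 5.1.** *In every $\mathcal V$-mechanism $M$ with two managers, one of them always obtains the set she names.*

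**Proof.** For adjacent $X,Y$, Lemma 2.1 and (F3) give $M(X,Y)\in\{X,Y\}$. Say that manager 1 *wins* the ordered pair $(X,Y)$ if the outcome is $X$, and that manager 2 wins otherwise. By (F1), the loser cannot obtain her own set by any report.

Call two adjacent pairs $(X,Y)$ and $(X',Y')$ *separated* if $X\cup Y\subseteq X'\cap Y'$ and the difference has more than $2w$ elements, or if this holds with the pairs exchanged. We claim that separated pairs have the same winner.

Suppose that manager 1 wins $(X,Y)$ and manager 2 wins $(X',Y')$. The families $\{X,X'\}$ and $\{Y,Y'\}$ are disjoint permitted reports. Let $W:=M(X,\{Y,Y'\})$. Lemma 2.1 gives

$$|W\triangle X|\le|X\triangle Y|\le w,\qquad d(W,\{Y,Y'\})\le|X\triangle Y|.$$

Since $|X\triangle Y'|>2w$, we have $|W\triangle Y'|>w$. Hence $|W\triangle Y|\le|X\triangle Y|$, and (F3) gives $W\in\{X,Y\}$. Manager 2 cannot obtain $Y$, so $W=X$. Symmetrically, $M(\{X,X'\},Y')=Y'$.

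Thus, in the profile $(\{X,X'\},\{Y,Y'\})$, each manager has a report that gives her cost zero. By truthfulness, the outcome lies in both lattices. This contradiction proves the claim.

Call an adjacent pair *low* if it contains the smallest member of $\mathcal V$, and *high* if it contains the largest. A low pair and a high pair that use different teams are separated. Since there are at least eight teams, all low and high pairs have the same winner.

For any adjacent pair $(X,Y)$, either the teams inside $X\cap Y$ or the teams outside $X\cup Y$ have total size more than $3w$. The pair is then separated from a low pair or a high pair, respectively. Hence one manager, say manager 1, wins every pair.

Finally, suppose that $M(X,\mathcal L)=W\ne X$. By (F1), $M(X,W)=W$. Obtain $W'$ from $W$ by switching one team on which $W$ differs from $X$. Then $M(W',W)=W'$ is closer to $X$ than $W$ is, contrary to truthfulness. ◀

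▶ **Lemma 5.2.** *There is no $\mathcal V$-mechanism with three managers in which any two managers who name the same set always obtain it.*

**Proof.** Suppose that $M$ is such a mechanism. If two managers name adjacent sets, each can obtain the other's set. By (F3), the outcome is one of these two sets. The third manager can obtain either of them.

We show that $W:=M(X,Y,Z)$ follows the majority of $X,Y,Z$ on every team. Otherwise, by symmetry, we may assume that $W$ differs from both $X$ and $Y$ on some team. Obtain $W'$ from $W$ by switching this team. By (F1), $M(X,Y,W)=W$. On the other hand, $M(W',Y,W)=W'$, because manager 2 strictly prefers $W'$ to $W$. Manager 1, with lattice $\{X\}$, thus gains by naming $W'$, a contradiction.

Together with (F1), this shows that if two managers name $A\subseteq B$, then the third can obtain exactly the members of $\mathcal V$ between $A$ and $B$.

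By richness, we can greedily choose a chain

$$Y'\subsetneq X\subsetneq Z\subsetneq Y\subsetneq X'$$

in $\mathcal V$ such that $X\setminus Y'$ and $X'\setminus Y$ are single teams, while $|Z\setminus X|$ and $|Y\setminus Z|$ lie in $(w,2w]$.

Among the sets between $X$ and $Z$, the unique closest to $\{Y',Y\}$ is $X$. Among the sets between $Z$ and $Y$, the unique closest to $\{X,X'\}$ is $Y$. Hence

$$M(X,\{Y',Y\},Z)=X,\qquad M(\{X,X'\},Y,Z)=Y.$$

By truthfulness, $M(\{X,X'\},\{Y',Y\},Z)$ lies in both $\{X,X'\}$ and $\{Y',Y\}$. These families are disjoint, a contradiction. ◀

▶ **Theorem 5.3.** *Consider a deterministic, truthful, consensual mechanism for team lattices. Fix the reports of a proper subset $I$ of the managers. Suppose that $\mathcal V:=\bigcap_{i\in I}\mathcal L_i$ is a rich team lattice and that the outcome lies in $\mathcal V$ whatever the others report. Then there is a manager $j\notin I$ such that, for all reports of the managers outside $I$, the outcome minimizes $d(\cdot,\mathcal L_j)$ over $\mathcal V$.*

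*In particular, taking $I=\emptyset$ and $n\ge8$, there is a manager whose cost is zero in every profile.*

**Proof.** Restrict the reports of the managers outside $I$ so as to obtain a $\mathcal V$-mechanism. Call a non-empty set of these managers *decisive* if the outcome is $X$ whenever all of them name $X\in\mathcal V$. The set of all these managers is decisive.

For every partition of them into two non-empty parts, one part is decisive. To see this, merge each part by (F2) and apply Lemma 5.1. One part then obtains the set $X$ that it names against every common report of the other part. If the other part submits arbitrary reports with outcome $W$, switch all those reports to $\{W\}$. By (F1), $W=X$.

Take a minimal decisive set $S$, and suppose that it splits into non-empty sets $S_1,S_2$. Let $S_3$ consist of the remaining managers outside $I$. Neither $S_1$ nor $S_2$ is decisive, so $S_2\cup S_3$ and $S_1\cup S_3$ are decisive. In particular, $S_3\ne\emptyset$. Merging each of the three sets contradicts Lemma 5.2. Hence $S=\{j\}$ for some $j$.

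Now allow arbitrary team lattices again. Suppose that $j$ names $X\in\mathcal V$, and let $W\in\mathcal V$ be the outcome. Switching the other managers outside $I$ to $\{W\}$ shows, by (F1), that $W=X$. Thus $j$ can obtain every member of $\mathcal V$, and truthfulness gives her a best one. ◀

We call $j$ the *next dictator*. Her identity depends only on the reports already fixed. If her report meets $\mathcal V$ in a rich lattice and some manager remains, the theorem applies again to $I\cup\{j\}$.

### 5.2 Lower Bounds

▶ **Theorem 5.4.** *For $k\ge3$ and $n\ge8$, every deterministic truthful mechanism for team lattices has ratio at least $(k-2)\lfloor n/8\rfloor$.*

**Proof.** We may assume that the ratio is finite, so the mechanism is consensual. Let the first dictator report a lattice with eight teams of size $\lfloor n/8\rfloor$ and with $U_0=\emptyset$. This lattice is rich.

Let the next dictator report $\{X\mid a\in X\}$, where $a$ belongs to one of these teams. The outcome must contain the whole team. Let the other $k-2$ managers name $\emptyset$. Each of them pays at least $\lfloor n/8\rfloor$, whereas $\emptyset$ has total cost one. ◀

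▶ **Theorem 5.5.** *For $k\ge3$, every universally truthful mechanism for team lattices has ratio $\Omega(n\min\{k,\log n\})$.*

**Proof.** By Theorem 3.1, we may assume $k\ge4$, and we may also assume $n\ge36$. If the ratio is finite, every deterministic mechanism used with positive probability is consensual. It therefore suffices to give a random profile with $\mathrm{OPT}\le1$ on which every deterministic, truthful, consensual mechanism has expected total cost $\Omega(n\min\{k,\log n\})$.

Let $N=2^s$ be the largest power of two with $18N\le n$, and put $\ell:=\min\{k-3,s\}$. Partition $U$ into a set $C$ identified with $\{0,1\}^s$, a set $H$ of size $2N$, and a set $D$ of size at least $15N$. Fix $a\in H$, and choose $P\subseteq C$ uniformly at random.

Assign the following $k$ roles to the managers by a uniformly random bijection, independently of $P$. In each role, all workers not mentioned form singleton teams.

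- Role A has the team $H$.
- Role B requires $a\in X$.
- Role Q has the team $H\cup P$ and requires $X\cap(C\setminus P)=\emptyset$.
- For $j=1,\dots,\ell$, role $j$ has as teams the $N/2$ pairs in $C$ that differ only in coordinate $j$.
- The remaining roles report $2^U$.

The set $\emptyset$ has total cost one.

Apply Theorem 5.3 repeatedly, revealing the role of each next dictator, until Q is revealed. This is possible because every intersection of lattices other than Q's is rich. Indeed, it contains $U$, its teams have size at most $2N$, and the workers of $D$ are singleton teams.

Each dictator is chosen from the reports already revealed, so her role is uniform among those remaining. After Q, list the remaining managers by index. The resulting order of the roles is uniformly random and independent of $P$.

Fix $j\le\ell$. With probability $1/12$, roles A and B precede Q, and role $j$ follows Q. Condition on such an order. At Q's turn, the members of $\mathcal V$ are the sets that contain $H$ and whose intersection with $C$ is a union of *blocks*. Here a block is a subcube spanned by the coordinates whose roles precede Q. Since $|H|>|P|$, the cost of such a set $X$ to Q is

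$$|(X\cap C)\triangle P|.$$

The outcome therefore contains each block in which $P$ has a strict majority, and avoids each block in which $C\setminus P$ has a strict majority.

For any block, each of these two events has probability at least $1/4$. Different blocks are independent. The two workers of a pair of role $j$ lie in different blocks, so the outcome separates them with probability at least $1/8$.

Thus role $j$ has expected cost at least $\frac1{12}\cdot\frac18\cdot\frac N2=N/192$. The expected total cost is at least $\ell N/192$. Since $N>n/36$, the theorem follows. ◀

## 6 Concluding Remarks

Theorem 5.3 needs consensuality. It is not enough to require that a set named by every manager be chosen. Consider the rule that returns the intersection of the smallest members $Y_i$ of the reported lattices. Manager $i$ can only obtain subsets of $B:=\bigcap_{j\ne i}Y_j$. Each of these costs her at least $|Y_i\setminus B|$, and the truth attains this value. The rule is thus truthful and unanimous, but it has no dictator when $k\geq2$.

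Two gaps remain for objective (1) when $k$ grows with $n$. First, for general lattices and unrestricted $k$, the best universally truthful ratio lies between $\Omega(n\log n)$ and $O(n^{3/2})$. By Lemma 4.2, a better estimate of $\mathbb E\,\Gamma$ would improve the upper bound. Second, for team lattices, we do not know whether truthfulness in expectation can save the logarithmic factor that Theorem 5.5 forces on universally truthful mechanisms.
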